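# Multiway empirical likelihood with coverage accuracy of every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang, Matsushita and Otsu showed that their modified multiway empirical likelihood statistic has a chi-square limit for both non-degenerate and nearly degenerate arrays. This paper turns that limit theorem into an approximation of arbitrary order. For every $k$ we construct an estimated Bartlett-type factor that makes the coverage error $O(\nu^{-k})$, uniformly over the degree of degeneracy. Here $\nu$ is an effective sample size, equal in standard examples to the smaller number of clusters. The result requires finitely many moments and either a smooth component in the data or an asymptotically negligible randomization. For a scalar mean, the factor giving error $O(\nu^{-2})$ is obtained in closed form. We also treat sparse networks, estimating equations, non-Gaussian degeneracy and $K$-way arrays.

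## 1. Introduction

When observations are indexed by rows and columns, the accuracy of inference is governed by the numbers of rows and columns, which are often moderate even in large datasets. It also depends on the unknown strength of the row and column effects. Building on the jackknife empirical likelihood of Jing, Yuan and Zhou (2009), Chiang, Matsushita and Otsu (2021, henceforth CMO) proposed a modified multiway empirical likelihood (MEL) statistic. Their main result, Theorem 2, gives it a $\chi^2$ limit whether these effects are strong or weak, provided that the latent interaction is negligible. Three matters remain open: (i) the theorem has no rate; (ii) their second-order analysis covers only i.i.d. entries; and (iii) no correction is available to remove the leading coverage error.

This paper addresses all three under stronger moment conditions and a smoothing condition. For a square array of side $N$, in the leading examples, the $\chi^2$ approximation has error $O(N^{-1})$, and this order is exact. One feasible correction reduces the error to $O(N^{-2})$, and $k-1$ corrections reduce it to $O(N^{-k})$. The same correction serves non-degenerate arrays, degenerate arrays and all cases between them.

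The usual Edgeworth theory perturbs a dominant sum of independent variables, and no single such sum is available across these cases. We work instead with sums indexed by multigraphs. Their cumulants are polynomials in moments of the same kind, which can again be estimated, so the correction can be iterated. To validate the expansions we exchange rows and columns with unobserved copies. This operation also preserves the class of multigraph sums.

The existing uniform theory for two-way arrays is of first order. It includes the conservative procedures of Menzel (2021) and Davezies, D'Haultfœuille and Guyonvarch (2025), and the characterization of uniform Gaussian inference by Le Minh (2026). Hounyo, Lin, Song and Wang (2026) obtain sharp uniform Berry–Esseen bounds, of order $N^{-1/2}$ at best, for a random matching estimator. Menzel (2021) also considers bootstrap refinements when the limit is Gaussian. For non-degenerate network moments, Zhang and Xia (2022) prove a one-term Edgeworth expansion with error at best $N^{-1}\log^{3/2}N$. Gafarov and Ura (2026) study refinements under one-way clustering. We know of no earlier coverage bound of order $N^{-2}$ or smaller for nonparametric multiway arrays, even in the non-degenerate case.

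Several ingredients are classical. Bartlett correction of empirical likelihood is due to DiCiccio, Hall and Romano (1991), and polynomial Bartlett factors appear in Cordeiro and Ferrari (1991). Iterated correction with estimated coefficients follows Hall (1983) and Abramovitch and Singh (1985). Smoothing by artificial normal noise was used by Lahiri (1993) and, for networks, by Shao et al. (2022). Symmetric functions of two-way arrays go back to Hooke (1956). Our exchange argument draws on Tikhomirov (1980), Barbour (1986) and Chatterjee (2008).

Section 2 treats the two-way mean and Section 3 gives generalizations. Proofs are in the Appendix.

## 2. Benchmark case: Two-way mean

### 2.1. Approximation of arbitrary order

We observe $d$-dimensional vectors
$$X_{ij}=\tau(U_{i0},U_{0j},U_{ij}),\qquad i\le N,\ j\le M, \tag{1}$$
where the shocks are i.i.d. uniform, $N,M\ge2$, and $\tau$ may depend on $(N,M)$. Let $n=N+M$, $\underline n=N\wedge M$ and $\theta=E[X_{11}]$. Let $\hat\theta$ be the sample mean and $\Sigma=\operatorname{Var}(\hat\theta)$. Write
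$$X_{ij}-\theta=L_{i0}+L_{0j}+W_{ij}+R_{ij},$$
where $L_{i0}=E[X_{ij}|U_{i0}]-\theta$, $L_{0j}=E[X_{ij}|U_{0j}]-\theta$ and $R_{ij}=X_{ij}-E[X_{ij}|U_{i0},U_{0j}]$. For a positive definite matrix $A$, $A^{1/2}$ denotes its lower triangular Cholesky factor and $A^{-1/2}$ the inverse of that factor.

Call the rows and columns *slices*, and number them $l=1,\dots,n$, rows first. Let $\hat\theta^{(l)}$ be the mean without slice $l$, and $\hat\theta^{(i,j)}$ the mean without row $i$ and column $j$. With $\mathcal C=(N-1)(M-1)n/\{NM(n-2)\}$, put
$$V_l=\hat\theta-\hat\theta^{(l)},\qquad Q_{ij}=\mathcal C\{n\hat\theta-(n-1)(\hat\theta^{(i)}+\hat\theta^{(N+j)})+(n-2)\hat\theta^{(i,j)}\},$$
$$J=\sum_lV_lV_l',\qquad \hat\Sigma=n^{-2}\Big\{(n-1)^2J-\sum_{i,j}Q_{ij}Q_{ij}'\Big\}.$$
Set $u_l=J^{-1/2}V_l$, $T(\theta)=\hat\Sigma^{-1/2}(\hat\theta-\theta)$ and
$$\Lambda(y)=2\sup_\lambda\sum_{l=1}^n\log\{1+\lambda'(u_l+y/n)\}.$$
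The modified estimating functions of CMO equal $(n-1)J^{1/2}\{u_l+T(\theta)/n\}$, so their statistic is $\ell^m(\theta)=\Lambda(T(\theta))$. To include discrete data, we study
$$\ell_h(\theta)=\Lambda(\rho T(\theta)+h\xi),\qquad \rho=\sqrt{1-h^2},\quad 0\le h\le1/2, \tag{2}$$
where $\xi\sim N(0,I_d)$ is independent of the data. Thus $\ell_0=\ell^m$. If $J$ or $\hat\Sigma$ is not positive definite, the statistic and the corrections below are set to zero.

Fix $C_0<\infty$, $\gamma\in(0,1/2)$ and an integer $q$.

**Assumption 1.** Model (1) holds, $\Sigma$ is positive definite, and for some $\nu\in[1,\underline n]$:

(i) $\|\Sigma^{-1/2}L_{10}\|_q\le C_0\sqrt N$, $\ \|\Sigma^{-1/2}L_{01}\|_q\le C_0\sqrt M$ and $\|\Sigma^{-1/2}W_{11}\|_q\le C_0\sqrt{NM/\nu}$;

(ii) $\big\|E[\,|\Sigma^{-1/2}R_{11}|^r\mid U_{10},U_{01}]\big\|_{q/r}\le C_0(NM)^{r-1}\nu^{1-r/2}$ for $r=2,\dots,q$.

**Assumption 2.** One of the following holds.

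(a) $h\ge\nu^{-\gamma}$.

(b) The cells are split into $m$ groups of equal size, such as rows, columns or single cells. The data are obtained from an array $X^0$ by adding a vector $\zeta_g$ to each cell of group $g$. Given $X^0$, the $\zeta_g$ are independent, and $\nu^\gamma m^{-1/2}\Sigma^{-1/2}\zeta_g$ has a positive $C^q$ density $p_g$ with $\int(\partial^\alpha p_g)^2/p_g\le C_0$ for $|\alpha|\le q$.

**Remark 1.** Suppose that
$$\|t'Z\|_q\le C\|t'Z\|_2\quad\text{for all }t\in\mathbb R^d\text{ and }Z\in\{L_{10},L_{01},W_{11},R_{11}\}. \tag{3}$$
Since $\Sigma=\operatorname{Var}(L_{10})/N+\operatorname{Var}(L_{01})/M+\{\operatorname{Var}(W_{11})+\operatorname{Var}(R_{11})\}/(NM)$, Assumption 1 holds with
$$\nu^{-1}=\max\Big\{\underline n^{-1},\ \lambda_{\max}\big(\Sigma^{-1}\operatorname{Var}(W_{11})\big)/(NM)\Big\}.$$
So $\nu\to\infty$ is the variance form of CMO's requirement that the interaction be negligible. In additive random effect models $\nu=\underline n$, whatever the variance components and the ratio $N/M$. For a fixed non-degenerate law with $N\asymp M$, $\nu\asymp n$.

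Assumption 2(b) permits $h=0$. For $d=1$ it holds if an independent additive normal or logistic effect accounts for at least a fraction $\nu^{-2\gamma}$ of $\Sigma$.

We next describe the corrections. A *pattern* $G$ is a bipartite multigraph without isolated vertices, with each edge marked by one of the $d$ coordinates. It has $e(G)$ edges, $c(G)$ components, $n_1(G)$ row vertices and $n_2(G)$ column vertices. For a cell $\mathbf i=(i,j)$ put
$$Y_{\mathbf i}=\frac{\Sigma^{-1/2}(X_{\mathbf i}-\theta)}{NM},\qquad \check Y_{\mathbf i}=\frac{X_{\mathbf i}-\hat\theta}{NM},\qquad \hat Y_{\mathbf i}=\hat\Sigma^{-1/2}\check Y_{\mathbf i},$$
and let $r_l,\check r_l,\hat r_l$ be their sums over slice $l$. For an injective assignment $\sigma$ of rows and columns to the vertices of $G$, let $Y_\sigma$ be the product over the edges of the marked coordinates of $Y$. Define
$$m_G=N^{n_1(G)}M^{n_2(G)}E[Y_\sigma],\qquad \hat m_G=\sum_\sigma\hat Y_\sigma,\qquad \Omega=\sum_lE[r_lr_l'],\qquad\hat\Omega=\sum_l\hat r_l\hat r_l'.$$

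Write $\mathbf i\sim\mathbf j$ if the two cells lie in a common slice. Lemma 1 shows that
$$\hat\Sigma=\sum_{\mathbf i\sim\mathbf j}\check Y_{\mathbf i}\check Y_{\mathbf j}'+b_1\sum_{l\le N}\check r_l\check r_l'+b_2\sum_{l>N}\check r_l\check r_l', \tag{4}$$
where
$$b_1=\frac{N^2\{(n-1)^2-\mathcal C^2M\}}{(N-1)^2n^2}+\frac1M-1=O(\underline n^{-1})$$
and $b_2$ is defined symmetrically.

Assign *weights* as follows:

- $e(G)-2$ to $m_G$, for connected $G$ with $e(G)\ge2$;
- $2$ to $1/N$, $1/M$, $1/n$, $b_1$ and $b_2$;
- $0$ to $\rho$, $h$, the entries of $\Omega^{-1/2}$ and the nominal critical value $x$.

Weights add under multiplication. A *coefficient of weight $j$* is a polynomial in these quantities whose monomials all have weight $j$. For a sum $B$ of coefficients, $\hat B$ is obtained by replacing $m_G$ by $\hat m_G$ and $\Omega$ by $\hat\Omega$. Let $F_d$ and $f_d$ be the $\chi^2_d$ distribution function and density.

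**Theorem 1.** *For every $k\ge1$ there is a sum $B_k(x)$ of coefficients of weights $2,4,\dots,2k-2$, whose form depends only on $(k,d)$, with $B_1=0$ and the following property. There is a finite $q=q(k,d,\gamma)$ such that, under Assumptions 1 and 2, for every $x_0<\infty$,*
$$\sup_{0\le x\le x_0}\Big|\Pr\big\{\ell_h(\theta)\le x\,(1+\hat B_k(x))\big\}-F_d(x)\Big|\le C\nu^{-k}. \tag{5}$$
*The constant $C$ depends only on $(k,d,\gamma,C_0,x_0)$. Moreover $\hat B_k(x)=O_p(\nu^{-1})$.*

The factor is generated by the finite recursion (16) and does not involve $\nu$. We have not tried to minimize $q$.

**Remark 2.** The added accuracy has no first-order cost. The confidence set in (5) is the CMO set at the critical value $x+O_p(\nu^{-1})$, dilated by $1+O(h^2)$ and shifted by $O_p(h)$ standard errors. When $\nu\asymp n$, one may take $h^2=n^{-1+\eta}$ for any $\eta\in(0,1)$. The choice $h=1/\log\underline n$ covers all arrays with $\nu\ge\log^3\underline n$ at once.

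**Remark 3.** Assumption 2 cannot be dropped. Let $X_{ij}=L_{i0}$ be random signs, so that Assumption 1 holds with $\nu=\underline n$. A nonrandomized statistic that is invariant to relabelling is then a function of one binomial count. It has an atom of mass at least $cN^{-1/2}$, so its distribution function cannot be uniformly within $o(N^{-1/2})$ of $F_1$. For even $N$, $\ell^m(\theta)$ has such an atom at zero.

### 2.2. The second-order term

Let $d=1$. Call a tuple of cells *connected* if it is connected under $\sim$. Consider the following sums of $E[Y_{\mathbf i_1}\cdots Y_{\mathbf i_r}]$ over connected ordered tuples, with repeated cells allowed.

- $\mu_{rs}$ is the sum over $r$-tuples with $\mathbf i_{2j-1}\sim\mathbf i_{2j}$ for $j=1,\dots,s$.
- $\eta_j$ is the sum over slices $l$ and over $(j+1)$-tuples whose first $j$ cells lie in slice $l$.

Put $\omega=1/N+1/M$, $\Omega_1=\sum_{l\le N}E[r_l^2]$, $\Omega_2=\sum_{l>N}E[r_l^2]$, $b=b_1\Omega_1+b_2\Omega_2$, and
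$$g_j=\Omega^{-j/2}\sum_lE[r_l^j],\qquad \chi=\frac{\eta_3-3\Omega_1/N-3\Omega_2/M}{\Omega^{3/2}}-\frac{3g_3\eta_2}{2\Omega}.$$
Further let
$$\begin{aligned}
\kappa_1&=-\tfrac12\rho\mu_{31},&\kappa_2&=\rho^2\big(\mu_{42}-\mu_{41}+3\omega-b+\tfrac74\mu_{31}^2\big),\\
\kappa_3&=\rho^3(\mu_{30}-3\mu_{31}),\quad&\kappa_4&=\rho^4\big(\mu_{40}-6\mu_{41}+3\mu_{42}+12\omega-6\mu_{30}\mu_{31}+18\mu_{31}^2\big),
\end{aligned}$$
and
$$\begin{aligned}
B^*(x)={}&\kappa_2+\kappa_1^2+\Big(\frac{\kappa_4}{12}+\frac{\kappa_1\kappa_3}3\Big)(x-3)+\frac{\kappa_3^2}{36}(x^2-10x+15)\\
&+\frac{g_3x}9\{6\kappa_1+\kappa_3(x-3)+g_3(x+4)\}+\Big(\frac{2\rho\chi}3-\frac{g_4}2+\frac1n\Big)x.
\end{aligned} \tag{6}$$
Obtain $\hat B^*$ by dropping the expectations and replacing $Y$ by $\hat Y$.

**Theorem 2.** *Let $d=1$ and let Assumptions 1 and 2 hold with $q$ sufficiently large. Uniformly as in Theorem 1,*
$$\Pr\{\ell_h(\theta)\le x\}=F_1(x)-xf_1(x)B^*(x)+O(\nu^{-2}),$$
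$$\Pr\{\ell_h(\theta)\le x(1+\hat B^*(x))\}=F_1(x)+O(\nu^{-2}).$$

For i.i.d. entries satisfying the assumptions with $h=0$, we have $\kappa_2=5/n$, $\kappa_4=6\omega$, $g_4=3\omega/4$ and $\chi=0$, each up to $O(\underline n^{-2})$. Hence
$$B^*(x)=\frac5n-\frac{3\omega}2+\Big(\frac\omega8+\frac1n\Big)x+O(\underline n^{-2}).$$
The rate in (5) is therefore exact for $k=1$. The dependence on $x$ also shows that a constant Bartlett factor cannot remove the leading error at all levels.

The intercept agrees with Theorem 3 of CMO, read as a two-sided expansion. The slope differs from their value $\omega/2-(\sqrt2-1)/n$. As a check, inserting in (6) the corresponding quantities for ordinary empirical likelihood of an i.i.d. sample cancels the terms in $x$ and $x^2$. What remains is $g_4/2-g_3^2/3$, the constant of DiCiccio, Hall and Romano (1991).

## 3. Generalizations

### 3.1. Sparse bipartite networks

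Let $X_{ij}\in\{0,1\}$ have conditional success probability $\theta g(U_{i0},U_{0j})\le1/2$, where $g$ is uniformly bounded with mean one. Suppose $N\asymp M$ and $NM\theta\ge1$. Suppose also that either $n\theta$ is bounded, or one of the two degree functions of $g$ has variance bounded away from zero.

Then $\Sigma\ge\theta/(2NM)$ and $\Sigma\ge c\theta^2/n$. Moreover $|L_{10}|$, $|L_{01}|$, $|W_{11}|$ and $E[|R_{11}|^r|U_{10},U_{01}]$ are all at most $C\theta$. Assumption 1 follows with $\nu=\underline n\wedge NM\theta$. Under Assumption 2(a), Theorem 1 thus gives coverage error $O(n^{-k})$ for the edge density, even when the average degrees converge to positive constants.

### 3.2. Estimating equations and non-Gaussian degeneracy

If a parameter $\beta$ solves $E[X_{ij}(\beta)]=0$, one may test each candidate value by applying Theorem 1 to the array $X_{ij}(\beta)$ with hypothesized mean zero. The resulting confidence set for the full vector $\beta$ satisfies (5) whenever the assumptions hold at the true value.

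The same device removes the restriction on the interaction, at a price. Assume only (1), (3) and positive definiteness of $\Sigma$, so that $\hat\theta$ may have a non-Gaussian limit. Choose any $\nu\in[1,\underline n]$, draw independent random signs $s_{ij}$, and use
$$X^*_{ij}(\theta)=(1+\sqrt\nu\,s_{ij})(X_{ij}-\theta).$$
This is in the spirit of incomplete $U$-statistics (Janson, 1984) and of Hounyo et al. (2026). The components $L$ and $W$ are unchanged, and the variance of the mean becomes
$$\Sigma^*=\Sigma+\nu\operatorname{Var}(X_{11})/(NM)\le(1+\nu)\Sigma.$$
By (3), Assumption 1(i) holds for $X^*$. Also $\|(\Sigma^*)^{-1/2}R^*_{11}\|_q\le C\sqrt{NM}$, which implies Assumption 1(ii).

Take $\nu=\underline n^{\eta}$ with $\eta\in(0,1]$, and $h=\nu^{-1/4}$. Since $k$ is arbitrary, the coverage error can be made smaller than any prescribed power of $1/\underline n$, uniformly over all regimes. The price is a variance inflation of at most $1+\underline n^\eta$.

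### 3.3. Multiway arrays

Consider an $N_1\times\dots\times N_K$ array
$$X_{\mathbf i}=\tau\big((U_{\mathcal I,\mathbf i_{\mathcal I}})_{\emptyset\ne\mathcal I\subset\{1,\dots,K\}}\big)$$
with i.i.d. shocks. There are $n=\sum_aN_a$ slices. Put $\underline n=\min_aN_a$, and replace $NM$ by $\Pi=\prod_aN_a$.

Define $\hat\Sigma$ by (4), with one known constant $b_a$ for each direction, subject to $|b_a|\le C_0/\underline n$. The choice $b_a=0$ gives the estimator of Cameron, Gelbach and Miller (2011). A pattern now has $K$ types of vertices, each edge contains one vertex of each type, and $m_G=\prod_aN_a^{n_a(G)}E[Y_\sigma]$. All other definitions are unchanged.

**Assumption 3.** $\Sigma$ is positive definite, $E|X_{\mathbf i}|^q<\infty$, and for some $\nu\in[1,\underline n]$,
$$|m_G|\le C_0\nu^{1-e(G)/2}\quad\text{for all connected }G\text{ with }e(G)\le q. \tag{7}$$

**Theorem 3.** *Theorem 1 holds for $K$-way arrays under Assumptions 2 and 3, with $B_k$, $q$ and $C$ depending also on $K$. Condition (7) holds with $\nu=\underline n$ in each of these cases:*

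*(i) (non-degenerate arrays) $\|\Sigma^{-1/2}(X_{\mathbf i}-\theta)\|_q\le C\sqrt{\underline n}$;*

*(ii) (crossed random effects) $X_{\mathbf i}=\theta+\sum_{\mathcal I}\tau_{\mathcal I}(U_{\mathcal I,\mathbf i_{\mathcal I}})$, where the effects are centred, satisfy the inequality in (3), and have arbitrary variances.*

## Appendix A. Mathematical appendix

The quantities $u_l$, $T(\theta)$ and $\hat Y$ are invariant under $X\mapsto\Sigma^{-1/2}(X-\theta)$. We therefore assume $\theta=0$ and $\Sigma=I$. Put
$$\epsilon=\nu^{-1/2},\qquad S=\sum_{\mathbf i}Y_{\mathbf i}=\hat\theta,\qquad S_h=\rho S+h\xi,\qquad T_h=\rho T(\theta)+h\xi.$$
We may assume that $\epsilon$ is smaller than any fixed constant, since otherwise (5) is trivial.

Each estimate below uses finitely many patterns and moments. A statement with an accuracy parameter $A$ means that, for each $A$, it holds once $q$ is sufficiently large. All constants are uniform in the sense of Theorem 1. An event is *negligible* if it has probability $O(\epsilon^A)$. The imaginary unit is $\mathrm i$.

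### A.1. Proof of Theorem 1

We use six lemmas. Only the first is specific to two-way arrays.

**Lemma 1.** *Identity (4) holds, and Assumption 1 implies (7) with a possibly larger constant.*

*Proof.* Let $\hat e_{ij}=X_{ij}-\bar X_{i\cdot}-\bar X_{\cdot j}+\hat\theta$. Direct calculation gives $V_i=N\check r_i/(N-1)$, its analogue for columns, and
$$Q_{ij}=\mathcal C(V_i+V_{N+j})+n\hat e_{ij}/(NM).$$
The three summands are orthogonal when summed over $(i,j)$. Also
$$\frac{\sum\hat e_{ij}\hat e_{ij}'}{(NM)^2}=\sum\check Y_{\mathbf i}\check Y_{\mathbf i}'-\frac1M\sum_{l\le N}\check r_l\check r_l'-\frac1N\sum_{l>N}\check r_l\check r_l'.$$
Together with $\sum_{\mathbf i\sim\mathbf j}\check Y_{\mathbf i}\check Y_{\mathbf j}'=\sum_l\check r_l\check r_l'-\sum\check Y_{\mathbf i}\check Y_{\mathbf i}'$, this gives (4).

For (7), expand each edge of $G$ into its four components and consider one resulting term. Given the row and column shocks, the $R_{ij}$ are independent and centred. In a nonzero term the $R$-edges therefore form bundles of $r\ge2$ parallel edges.

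We bound the term by Hölder's inequality. A bundle contributes at most $C(NM)^{-1}\epsilon^{r-2}$, so each edge beyond the second contributes a factor $\epsilon$. It is thus enough to treat $s$ bundles of size two. Let $w$ be the number of $W$-edges.

Call a $W$-edge or $R$-edge *active* at both ends, and an $L$-edge active at the end whose shock it uses. Let vertex $v$ have degree $d_v$, with $a_v$ active edges, and let $N_v\in\{N,M\}$ correspond to its type. The term is at most
$$C\epsilon^w\prod_vN_v^{-(2d_v-a_v-2)/2}. \tag{8}$$
It vanishes if some $a_v=1$, by integrating out the shock at $v$. Otherwise each $2d_v-a_v-2$ is nonnegative. There are at most $e-s+1$ vertices, so
$$\sum_v(2d_v-a_v-2)\ge4e-(e+w+2s)-2(e-s+1)=e-w-2.$$
As $N_v^{-1/2}\le\epsilon$, the bound (8) is $O(\epsilon^{e-2})$. ∎

From now on $K$ is arbitrary, and we use only Assumptions 2 and 3. Let $\Sigma_{\mathcal I}$ be the part of $\Sigma$ due to the Hoeffding components that involve exactly the directions in $\mathcal I$. Orthogonality gives
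$$\Omega=\sum_{\mathcal I}\Big(|\mathcal I|+\sum_{a\notin\mathcal I}N_a^{-1}\Big)\Sigma_{\mathcal I},$$
so $I\le\Omega\le KI$. Consequently every coefficient of weight $j$ is $O(\epsilon^j)$.

Put $Z_G=\sum_\sigma Y_\sigma$ and, for connected $G$, $D_G=Z_G-E[Z_G]$. For a single edge, $m_G=0$ and $D_G$ is a coordinate of $S$. Sorting assignments by their coincidences gives the *product rule*: $Z_{G_1}\cdots Z_{G_r}$ is the sum of $Z_H$ over all gluings $H$ of the $G_i$. A gluing identifies vertices of equal type, never two from the same $G_i$, and keeps all edges.

**Lemma 2.** *Let $G_1,\dots,G_r$ be connected, with $e$ edges in total. The joint cumulant of $Z_{G_1},\dots,Z_{G_r}$ is a universal finite sum of coefficients with weights in $\{e-2,e,e+2,\dots\}$. Moreover $\|D_G\|_p\le C\epsilon^{e(G)-1}$ for each fixed $p$.*

*Proof.* Expand the cumulant multilinearly and group the terms by their gluing $H$. The number of terms for $H$ is
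$$\prod_aN_a(N_a-1)\cdots(N_a-n_a(H)+1).$$
Their common cumulant vanishes by independence unless $H$ is connected. In that case it is an integer combination of products of moments of connected patterns $H_1,\dots,H_s$ that partition the edges of $H$.

Such a product contributes $\prod_jm_{H_j}\prod_aN_a^{-z_a}$ times a polynomial in the $1/N_a$, where $z_a=\sum_jn_a(H_j)-n_a(H)\ge0$. Connectedness gives $\sum_az_a\ge s-1$. Every weight is thus at least $e-2s+2(s-1)=e-2$ and has the parity of $e$.

For even $p$, $E[D_G^p]$ is a sum of products of at most $p/2$ such cumulants. It is therefore $O(\epsilon^{pe(G)-p})$. ∎

We always represent the second cumulants of $S$ by $I$, and we identify $\rho^2+h^2$ with $1$.

A *random polynomial* is a polynomial in the $D_G$, the coordinates of $\xi$ and the quantities weighted in Section 2.1. Give $D_G$ weight $e(G)-1$ and $\xi$ weight zero. By Lemma 2, a random polynomial of weight $j$ is $O(\epsilon^j)$ in $L^p$.

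Monomials also have a *parity*. The parity of $m_G$ and of $D_G$ is that of $e(G)$, the coordinates of $\xi$ are odd, and all other quantities are even. The parity of a coefficient is therefore that of its weight.

**Lemma 3.** *Let $F$ be a random polynomial of weight $w$ and parity $p$. There are universal polynomials $\psi_{F,j}$, $j\ge w$, with coefficients of weight $j$, such that $\psi_{F,j}(-u)=(-1)^{j+p}\psi_{F,j}(u)$ and, for each fixed $\beta<1$,*
$$E[Fe^{\mathrm it'S_h}]=e^{-|t|^2/2}\sum_{w\le j<A}\psi_{F,j}(\mathrm it)+O(\epsilon^A),\qquad |t|\le\epsilon^{-\beta}.$$

*Proof.* Let $\varphi(t)=E[e^{\mathrm it'S}]$.

**Step 1.** We first enlarge the class of patterns. Extend the array so that the indices of type $a$ are pairs $(i,z)$, with $i\le N_a$ and *layer* $z\in\{0,1,\dots\}$. The sample is layer zero.

A *layered pattern* attaches a layer to each incidence of an edge and a vertex. In $Y_\sigma$, an incidence at $v$ with layer $z$ uses the index $(\sigma(v),z)$. The product rule remains valid.

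Splitting the vertices by layer produces an ordinary pattern with, say, $j$ more vertices and at most $j$ more components. Since $m_G$ is multiplicative over components, (7) gives, with $e=e(G)$ and $c=c(G)$,
$$|E[Z_G]|\le C\underline n^{-j}\epsilon^{e-2(c+j)}\le C\epsilon^{e-2c}. \tag{9}$$

**Step 2.** We claim that for every layered $G$ and $s\ge0$ there is a polynomial $p_{G,s}$ of degree at most $s$ such that, for all $t$,
$$\big|E[Z_Ge^{\mathrm it'S}]-\varphi(t)p_{G,s}(t)\big|\le C\epsilon^{e-2c}(\epsilon|t|)^{s+1}. \tag{10}$$

List the vertices as $v_1,\dots,v_r$, and choose $z_0$ larger than every layer in $G$. Let $G_j$ result from adding $z_0$ to all layers at $v_1,\dots,v_j$. Then $Z_{G_r}$ is independent of $S$ and has mean $E[Z_G]$. Hence
$$E[Z_Ge^{\mathrm it'S}]=\varphi(t)E[Z_G]+\sum_{j=1}^rE[(Z_{G_{j-1}}-Z_{G_j})e^{\mathrm it'S}].$$

Fix $j$, and let $F_i$ be the part of $Z_{G_j}$ with $\sigma(v_j)=i$. In the direction of $v_j$, exchange $(i,z)$ with $(i,z+z_0)$ for all $z<z_0$. This preserves the law of the array. Because $\sigma$ is injective, it maps the corresponding part of $Z_{G_{j-1}}$ to $F_i$. It maps $S$ to $S+\Delta_i$, where $\Delta_i$ is the sum over slice $(i,z_0)$ minus the sum over slice $(i,0)$, all other indices being in layer zero. Thus
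$$E[(Z_{G_{j-1}}-Z_{G_j})e^{\mathrm it'S}]=\sum_iE[F_i(e^{\mathrm it'\Delta_i}-1)e^{\mathrm it'S}].$$

Expand $e^{\mathrm it'\Delta_i}-1$ to degree $s$. The remainder is at most
$$C|t|^{s+1}\Big(E\sum_iF_i^2\Big)^{1/2}\Big(E\sum_i|\Delta_i|^{2s+2}\Big)^{1/2}.$$
By the product rule, the first sum consists of layered patterns with $2e$ edges and at most $2c-1$ components. The second consists of connected layered patterns with $2s+2$ edges. By (9), the remainder is at most $C|t|^{s+1}\epsilon^{e-2c+1}\epsilon^s$, as required. This proves (10) for $s=0$.

For $1\le|\alpha|\le s$, the sum $\sum_iF_i\Delta_i^\alpha$ is a fixed signed sum of $Z_H$ with $e(H)=e+|\alpha|$ and $c(H)\le c$. Applying (10) to each $H$ with $s-|\alpha|$ in place of $s$ completes an induction on $s$.

Since the error in (10) is $O(|t|^{s+1})$ at zero, $p_{G,s}$ is the Taylor polynomial of $E[Z_Ge^{\mathrm it'S}]/\varphi(t)$.

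**Step 3.** Let $|t|\le\epsilon^{-\beta}$, and let $\mathcal K$ be the Taylor polynomial of $\log\varphi$ of degree $s+1$. For single edges, (10) reads
$$\nabla\varphi=\varphi\nabla\mathcal K+O\big(\epsilon^{-1}(\epsilon|t|)^{s+1}\big).$$
Lemma 2 gives $\nabla\mathcal K(t)=-t+O(\epsilon|t|^2)$, so $\operatorname{Re}\mathcal K$ decreases along rays in this range. Integrating along a ray and taking $s$ large yields $\varphi=e^{\mathcal K}+O(\epsilon^{A'})$ for any prescribed $A'$.

Now let $F=D_{G_1}\cdots D_{G_r}$. The product rule and (10) give
$$E[Fe^{\mathrm it'S}]=\varphi(t)p_F(t)+O\big(\epsilon^{-r}(\epsilon|t|)^{s+1}\big),$$
where $p_F$ is the Taylor polynomial of degree $s$ of $E[Fe^{\mathrm it'S}]/\varphi(t)$. By the moment–cumulant formula, it is the truncation of
$$\sum_{\mathcal P}\prod_{P\in\mathcal P}\sum_\alpha\frac{(\mathrm it)^\alpha}{\alpha!}\operatorname{cum}\big((D_{G_i})_{i\in P},S^{[\alpha]}\big).$$
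Here $\mathcal P$ runs over the partitions of $\{1,\dots,r\}$, and $S^{[\alpha]}$ lists the $j$th coordinate of $S$ exactly $\alpha_j$ times.

Singleton blocks with $\alpha=0$ vanish. By Lemma 2, the coefficient of $(\mathrm it)^\alpha$ in $p_F$ therefore has weights at least $\max(w,|\alpha|-r)$, all of parity $p+|\alpha|$. In $\mathcal K+|t|^2/2$ only $|\alpha|\ge3$ occurs, with weights at least $|\alpha|-2$ and of parity $|\alpha|$.

Expand $\exp(\mathcal K+|t|^2/2)p_F$ and collect terms by weight. The terms of weight below $A$ do not depend on $s$ once $s$ is large, and they define $\psi_{F,j}$. Since $|\mathcal K+|t|^2/2|\le\min(C\epsilon|t|^3,|t|^2/4)$, the other terms contribute at most $C\epsilon^A(1+|t|)^Ce^{-|t|^2/4}$.

This proves the lemma for such $F$ when $h=0$. The general case follows by linearity, replacing $t$ by $\rho t$ and using
$$E[\xi^\alpha e^{\mathrm iht'\xi}]=e^{-h^2|t|^2/2}E[(\xi+\mathrm iht)^\alpha].\qquad ∎$$

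Say that a random variable $F$ has the *expansion* $\sum_{j\ge0}F_j$ if each $F_j$ is a random polynomial of weight $j$ and, for each $A$ and all large $s$, $|F-\sum_{j<s}F_j|\le\epsilon^A$ outside a negligible event.

Markov's inequality gives $|F_j|\le\epsilon^{j-1/8}$ outside a negligible event. Expansions can therefore be added and multiplied. Those without a term of weight zero can also be substituted in functions analytic at zero.

**Lemma 4.**

*(i) $\hat\Sigma-I$ and $J-\Omega$ have even expansions, and $T_h-S_h$ has an odd expansion, all in weights at least one.*

*(ii) For $|\alpha|\ge3$, $\hat g_\alpha=\sum_lu_l^\alpha$ has an expansion of parity $|\alpha|$ in weights at least $|\alpha|-2$.*

*(iii) If $B$ is a coefficient of weight $j$, then $\hat B-B$ has an expansion of parity $j$ in weights at least $j+1$.*

*Proof.* By the product rule and induction on $c(H)$, each $Z_H$ is a polynomial in connected sums. Every monomial has at most $c(H)$ factors and $e(H)$ edges in total. Thus $Z_H$ is a random polynomial of parity $e(H)$ with weights at least $e(H)-2c(H)$.

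Let $G$ be connected with $e\ge2$ edges, and form $\check Z_G$ from $\check Y=Y-S/\Pi$. Consider a term in which $j\ge1$ edges are replaced by $-S/\Pi$. The remaining edges form a pattern $H$ and leave $z$ isolated vertices, at most $j$ of each type. Deleting an edge creates at most $K-1$ new components, so $c(H)+z\le1+(K-1)j$.

The number of placements of the isolated vertices, multiplied by $\Pi^{-j}$, is a polynomial in the $1/N_a$ with weights at least $2(Kj-z)$. The term therefore has weights at least
$$2(Kj-z)+e-j-2c(H)\ge e-2+j.$$
It follows that $\check Z_G-Z_G$ and $\check Z_G-m_G$ have weights at least $e-1$ and parity $e$.

The entries of $\sum_{\mathbf i\sim\mathbf j}Y_{\mathbf i}Y_{\mathbf j}'-I$ and $\sum_lr_lr_l'-\Omega$ are sums of $D_G$ with two edges. Also $V_l=\check r_l/(1-1/N_a)$ for slices of type $a$. This gives the claims for $\hat\Sigma$ and $J$. The Cholesky map is analytic, so the claim for $T_h$ follows, and $\hat\Omega-\Omega$ has an even expansion in positive weights.

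Next,
$$J^{-1/2}=\{I+\Omega^{-1/2}(J-\Omega)(\Omega^{-1/2})'\}^{-1/2}\,\Omega^{-1/2},$$
and the same identity holds for $\hat\Omega$. Finally, $\hat g_\alpha$ and $\hat m_G$ are combinations of connected sums $\check Z_H$ with $|\alpha|$ and $e(G)$ edges respectively. The multipliers are polynomials in the $(1-1/N_a)^{-1}$ and the entries of $J^{-1/2}$ or $\hat\Sigma^{-1/2}$. This proves (ii) and (iii). ∎

**Lemma 5.** *Give $\hat g_\alpha$ weight $|\alpha|-2$. There are vector polynomials $P_j(y)$, homogeneous of degree $j+1$, whose coefficients are universal polynomials of weight $j$ in the $\hat g_\alpha$ and $1/n$, with the following property. Let $P^{[s]}(y)=y+\sum_{1\le j<s}P_j(y)$. If $\max_l|u_l|\le\delta$, $n^{-1}\le\delta^2$ and $\delta|y|$ is sufficiently small, then the coefficients of $P_j$ are $O(\delta^j)$ and*
$$\big|\Lambda(y)-|P^{[s]}(y)|^2\big|\le C|y|^2(\delta|y|)^s.$$

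*Proof.* We have $\sum u_l=0$ and $\sum u_lu_l'=I$, so $|\hat g_\alpha|\le d\delta^{|\alpha|-2}$. Assume $y\ne0$. For complex $|z|\le c_0/(\delta|y|)$, with $c_0$ small, put $w_l=u_l+zy/n$ and
$$f(\lambda,z)=2z^{-2}\sum_l\log(1+z\lambda'w_l).$$
Here $|w_l|\le2\delta$, $\sum|w_l|^2\le d+c_0^2$ and $\sum w_lw_l'=I+O(c_0^2)$. The first-order condition is
$$\lambda=\Big\{\sum_l\frac{w_lw_l'}{1+z\lambda'w_l}\Big\}^{-1}y.$$
On the complex ball $|\lambda|\le2|y|$, the matrix in braces is $I+O(c_0)$, and its derivative in $\lambda$ is $O(c_0/|y|)$. The right side is thus a contraction of that ball. Its fixed point $\lambda(z)$ is analytic, and $|f(\lambda(z),z)|\le C|y|^2$.

The vector $\lambda(1)$ is real, so concavity gives $\Lambda(y)=f(\lambda(1),1)$. Cauchy's estimates yield
$$\Lambda(y)=|y|^2+\sum_{1\le j<s}\Lambda_j(y)+O(|y|^2(\delta|y|)^s),$$
where $\Lambda_j$ is the coefficient of $z^j$ in $f(\lambda(z),z)$.

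Expanding the logarithm gives $f=2\lambda'y-\lambda'\lambda+\sum_{j\ge1}z^jf_j(\lambda,y)$. Each $f_j$ is homogeneous of degree $j+2$, with coefficients of weight $j$. Solving the first-order condition recursively shows that $\Lambda_j$ has the same two properties.

By Euler's identity, $\Lambda_j=y'E_jy$ with the symmetric matrix $E_j=\nabla^2\Lambda_j/\{(j+1)(j+2)\}$. Take the symmetric square root of $I+\sum z^jE_j$ by the binomial series, apply it to $y$, and let $P_j$ be the coefficient of $z^j$. ∎

**Lemma 6.** *Let $B$ be a finite sum of coefficients of positive even weights. There are polynomials $\pi_j(y;B)$ in $y$, with coefficients of weight $2j$, such that uniformly in $x,y\in[0,x_0]$,*
$$\Pr\{\ell_h(\theta)\le y(1+\hat B)\}=F_d(y)-yf_d(y)\sum_{j=1}^{k-1}\pi_j(y;B)+O(\epsilon^{2k}). \tag{11}$$
*If $B^\circ$ is a coefficient of weight $2j>0$, then*
$$\pi_i(y;B+B^\circ)=\pi_i(y;B)\quad(i<j),\qquad\pi_j(y;B+B^\circ)=\pi_j(y;B)-B^\circ. \tag{12}$$

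*Proof.* Fix $\beta\in(2\gamma,1)$, $A=2k(d+2)$ and $\delta=\epsilon^{1/2}$.

**Step 1.** We construct an approximate root of the statistic. Let $\mathcal E$ be the event that $\|\hat\Sigma-I\|$, $\|J-\Omega\|$ and $|\hat B|$ are at most $1/2$ and that $\max_l|u_l|\le\delta$. It depends only on the residuals $X_{\mathbf i}-\hat\theta$.

Its complement is negligible by Lemma 4. For the last condition, note that $\sum|u_l|^6$ has an expansion in weights at least four. The event $|T_h|>\epsilon^{-1/4}$ is also negligible.

Put $\mathcal R=(1+\hat B)^{-1/2}P^{[s]}(T_h)$ on $\mathcal E$, and $\mathcal R=0$ elsewhere. For large $s$, Lemma 5 gives, outside a negligible event,
$$\big|\ell_h(\theta)/(1+\hat B)-|\mathcal R|^2\big|\le\epsilon^A. \tag{13}$$
By Lemma 4, $\mathcal R$ has an odd expansion $S_h+\sum_{j\ge1}\mathcal R_j$. The term $\mathcal R_j$ does not depend on $s$ once $s>j$.

**Step 2.** Let $|t|\le\epsilon^{-\beta}$, and let $\mathcal Q$ be a sufficiently long partial sum of $\sum_{j\ge1}\mathcal R_j$. As $\|\mathcal Q\|_p=O(\epsilon)$,
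$$E[e^{\mathrm it'\mathcal R}]=\sum_{|\alpha|<p}\frac{(\mathrm it)^\alpha}{\alpha!}E[\mathcal Q^\alpha e^{\mathrm it'S_h}]+O\big((\epsilon|t|)^p+\epsilon^A\big).$$
Take $p$ large, apply Lemma 3 with accuracy $A+p$, and collect weights. This gives
$$E[e^{\mathrm it'\mathcal R}]=e^{-|t|^2/2}\Big\{1+\sum_{1\le j<A}\Psi_j(\mathrm it)\Big\}+O(\epsilon^A). \tag{14}$$
The polynomial $\Psi_j$ has coefficients of weight $j$, vanishes at zero, and does not depend on the truncations. Since $\mathcal Q$ is odd, $\Psi_j(-u)=(-1)^j\Psi_j(u)$.

**Step 3.** We extend (14) to all $t$. We first find a $\sigma$-field $\mathcal F$ containing the residuals such that, on $\mathcal E$, $T_h$ has a conditional density $p_{\mathcal F}$ with
$$E\Big[1_{\mathcal E}\int|\partial^\alpha p_{\mathcal F}|\Big]\le C\nu^{\gamma|\alpha|}. \tag{15}$$
Under Assumption 2(a), condition on the data. The conditional law is normal with variance $h^2I$, and (15) follows.

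Under Assumption 2(b), condition on $X^0$, $\xi$ and the contrasts $\zeta_g-\bar\zeta$. Let $\tilde p_g$ be the density of $\zeta_g$ given $X^0$. The expected $L^1$ norm of the $\alpha$th derivative of the conditional density of $\bar\zeta$ equals
$$E\bigg|\frac{\partial_u^\alpha\prod_g\tilde p_g(\zeta_g+u)\big|_{u=0}}{\prod_g\tilde p_g(\zeta_g)}\bigg|.$$
By Leibniz's rule, the ratio is a sum of $O(m^{|\alpha|})$ products of conditionally independent centred factors. Each product has $L^2$ norm $O((\nu^\gamma m^{-1/2})^{|\alpha|})$. Products involving different sets of groups are orthogonal, and each set occurs boundedly often. The expectation is therefore $O(\nu^{\gamma|\alpha|})$. On $\mathcal E$, $T_h$ is an affine function of $\bar\zeta$ whose slope has bounded inverse, so (15) follows.

Now insert in $E[1_{\mathcal E}e^{\mathrm it'\mathcal R}]$ a smooth cutoff in $T_h$, equal to one for $|y|\le\epsilon^{-1/4}$ and supported in $|y|\le2\epsilon^{-1/4}$. This changes the expectation by $O(\epsilon^A)$. Given $\mathcal F$, we obtain an oscillatory integral with frequency $|t|$ and phase
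$$(1+\hat B)^{-1/2}\,t'P^{[s]}(y)/|t|.$$
On the support, all derivatives of $P_j$ of positive order are $O(\epsilon^{j/4})$. The phase thus has derivative at least $1/2$ in the direction $t/|t|$, and bounded higher derivatives.

Integrating by parts $r$ times in that direction and using (15) bounds the expectation by $C(\epsilon^{-2\gamma}/|t|)^r$. For $|t|>\epsilon^{-\beta}$ and large $r$, this is $O(\epsilon^A)$. So is the right side of (14) in that range. Hence (14) holds uniformly in $t\in\mathbb R^d$.

**Step 4.** We invert (14). Sandwich the indicator of a ball of bounded radius between smooth functions with transition width $\epsilon^{2k}$. Their Fourier transforms have $L^1$ norm $O(\epsilon^{-2k(d+1)})$.

Let $\phi$ be the standard normal density on $\mathbb R^d$. By (14), the probability that $\mathcal R$ lies in the ball equals, up to $O(\epsilon^{2k})$, the integral over the ball of the bounded function
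$$\phi+\sum_{1\le j<A}\Psi_j(-\partial)\phi.$$
The error in (13) alters the radius by at most $\epsilon^{A/2}\le\epsilon^{2k}$, so it contributes $O(\epsilon^{2k})$.

The terms with odd $j$ integrate to zero. For even $|\alpha|>0$, the divergence theorem shows that $\int_{|r|^2\le y}\partial^\alpha\phi$ is $yf_d(y)$ times a polynomial in $y$. Thus (11) holds with $\pi_j$ defined by
$$-yf_d(y)\pi_j(y;B)=\int_{|r|^2\le y}\Psi_{2j}(-\partial)\phi(r)\,dr.$$

Finally, replace $B$ by $B+B^\circ$. By Lemma 4(iii), $\mathcal R_i$ is unchanged for $i<2j$, and $\mathcal R_{2j}$ changes by $-B^\circ S_h/2$. Hence $\Psi_i$ is unchanged for $i<2j$, and $\Psi_{2j}(u)$ changes by $-B^\circ u'u/2$. Since $\int_{|r|^2\le y}\Delta\phi=-2yf_d(y)$, we obtain (12). ∎

*Proof of Theorem 1.* Define
$$B_1=0,\qquad B_{j+1}=B_j+\pi_j(x;B_j). \tag{16}$$
The increment is a coefficient of weight $2j$. By (12) and induction, $\pi_j(x;B_k)=0$ for all $j<k$. Taking $B=B_k$ and $y=x$ in (11) gives (5). Lemma 4(iii) gives $\hat B_k=O_p(\epsilon^2)$. Only finitely many moments have been used, and their number depends only on $(k,d,\gamma,K)$. ∎

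### A.2. Proof of Theorem 2

We compute $\Psi_2$ in (14) for $B=0$. Terms of weight three integrate to zero, and higher terms are $O(\epsilon^4)$. Expansions below are therefore stated through weight two.

**Step 1.** We first treat the studentized mean. Let $D=\sum_{\mathbf i\sim\mathbf j}Y_{\mathbf i}Y_{\mathbf j}-1$. By (4), $\hat\Sigma=1+D+b-\omega S^2$, so
$$T=S\big(1-\tfrac12D-\tfrac12b+\tfrac12\omega S^2+\tfrac38D^2\big).$$
Let $\varpi$ be the sum of $E[Y_{\mathbf i_1}Y_{\mathbf i_2}]E[Y_{\mathbf i_3}Y_{\mathbf i_4}]$ over connected quadruples. Splitting tuples into connected components gives
$$E[S^3]=\mu_{30},\qquad E[SD]=\mu_{31},$$
$$E[S^4]-3=\mu_{40}-3\varpi,\qquad E[S^2D]=\mu_{41}-\varpi,\qquad E[D^2]=\mu_{42}-\varpi.$$

Write $u=\mathrm it$ and $\langle F\rangle=e^{-u^2/2}E[Fe^{uS}]$. The expansions of Lemma 3 are
$$\begin{aligned}
\langle1\rangle&=1+\mu_{30}u^3/6+(\mu_{40}-3\varpi)u^4/24+\mu_{30}^2u^6/72,\\
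\langle D\rangle&=\mu_{31}u+(\mu_{41}-\varpi)u^2/2+\mu_{30}\mu_{31}u^4/6,\\
\langle D^2\rangle&=\mu_{42}-\varpi+\mu_{31}^2u^2,
\end{aligned}$$
together with $\langle SF\rangle=(u+\partial_u)\langle F\rangle$. Substitute these in $\langle1+u(T-S)+u^2S^2D^2/8\rangle$. The terms in $\varpi$ cancel. Replacing $u$ by $\rho u$, we find that $e^{-u^2/2}E[e^{uT_h}]$ has the expansion
$$1+\Big(\kappa_1u+\frac{\kappa_3u^3}6\Big)+\frac{\kappa_2u^2}2+\frac{\kappa_4u^4}{24}+\frac12\Big(\kappa_1u+\frac{\kappa_3u^3}6\Big)^2.$$

**Step 2.** We next pass to the root $\mathcal R$. The recursion in Lemma 5 gives
$$\Lambda(y)=y^2+\tfrac23\hat g_3y^3+\big(\hat g_3^2-\tfrac12\hat g_4+n^{-1}\big)y^4,$$
where $\hat g_j=\sum_lu_l^j$ as in Lemma 4. Hence
$$\mathcal R=T_h+\tfrac13\hat g_3T_h^2+c_1T_h^3,\qquad c_1=\tfrac49g_3^2-\tfrac14g_4+\tfrac1{2n}.$$
The leading part of $\hat g_3-g_3$ has weight two and equals
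$$\Omega^{-3/2}\Big\{\sum_l(r_l^3-E[r_l^3])-3S\Big(\frac{\Omega_1}N+\frac{\Omega_2}M\Big)\Big\}-\frac{3g_3}{2\Omega}\sum_l(r_l^2-E[r_l^2]).$$
It is linear in the $D_G$, and its covariance with $S_h$ is $\rho\chi$.

Let $H_j$ be the monic Hermite polynomials and $z=\sqrt x$. Steps 2 and 4 of Lemma 6 now show that $\Pr\{\ell_h(\theta)\le x\}-F_1(x)$ equals, up to $O(\epsilon^4)$, $-2\phi(z)$ times
$$\begin{aligned}
&\frac{\kappa_2+\kappa_1^2}2z+\Big(\frac{\kappa_4}{24}+\frac{\kappa_1\kappa_3}6\Big)H_3(z)+\frac{\kappa_3^2}{72}H_5(z)\\
&\quad+\frac{g_3z^2}3\Big(\kappa_1z+\frac{\kappa_3}6H_3(z)\Big)+\Big(\frac{\rho\chi}3+c_1\Big)z^3+\frac{g_3^2}{18}(z^5-4z^3).
\end{aligned}$$
The first line comes from $T_h$. The second comes from the linear and quadratic Taylor terms in $\mathcal R-T_h$. The whole expression is $zB^*(x)/2$, and $z\phi(z)=xf_1(x)$. This proves the first assertion.

**Step 3.** Each sum of expectations in (6) is a linear combination of $E[Z_G]$ with $G$ connected. Replace each $E[Z_G]$ by $m_G$, keeping the powers of $\Omega^{-1/2}$. This gives a coefficient $B^\circ$ of weight two with $B^\circ=B^*+O(\epsilon^4)$ and $\hat B^\circ=\hat B^*$. The second assertion follows from the first, together with (11) and (12) for $k=2$. ∎

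### A.3. Proof of Theorem 3

Lemmas 2–6 and the recursion (16) were established for general $K$. It remains to verify (7). Let $G$ be connected with $e$ edges and $n(G)$ vertices.

In case (i), $n(G)\le1+(K-1)e$ and $\sum_vd_v=Ke$. Hölder's inequality gives
$$|m_G|\le C\underline n^{e/2}\prod_vN_v^{1-d_v}\le C\underline n^{e/2+n(G)-Ke}\le C\underline n^{1-e/2}.$$

In case (ii), expand each edge into its effects. Call an edge carrying $\tau_{\mathcal I}$ active at its vertices with types in $\mathcal I$. Since $\|\tau_{\mathcal I}\|_q\le C\prod_{a\in\mathcal I}N_a^{1/2}$, each term is bounded by (8) with $w=0$.

In a nonzero term, the edges fall into classes of size $r\ge2$ that carry the same random effect. Thus no $a_v$ equals one, and each $2d_v-a_v-2$ is nonnegative. A class spans at most $|\mathcal I|+r(K-|\mathcal I|)$ vertices, so connectedness gives
$$n(G)-1\le\sum_{\text{classes}}\{|\mathcal I|+r(K-|\mathcal I|)-1\}.$$
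Therefore
$$\sum_v(2d_v-a_v-2)=2Ke-\sum_{\text{classes}}r|\mathcal I|-2n(G)\ge\sum_{\text{classes}}\{(r-2)|\mathcal I|+2\}-2\ge e-2,$$
and the term is $O(\underline n^{1-e/2})$. ∎
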